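# MOST SPURIOUS STATES ARE NOT LABELS: GARDNER'S COUNT FOR THE HOPFIELD MODEL IS EXACT AT EVERY LOAD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In 1986 Gardner computed the expected number of stable states of a Hopfield network that stores $\alpha N$ random binary patterns on $N$ neurons. An expectation gives only an upper bound for a typical network. We prove that her exponent is the typical one at every load $\alpha>0$, with exponentially small failure probability. The same theorem counts the fixed points of the dual restricted Boltzmann machine (RBM). The proof rests on an elementary Gaussian inequality that controls the second moment at all overlaps at once, with no numerical verification. We then test, at extensive load, the recent proposal to read spurious states as sets of labels. All but an exponentially small fraction of the stable states have no macroscopic overlap with any pattern. Yet every finite label set, with any sufficiently small amplitudes, is carried by exponentially many stable states, however large the load. We also determine the largest stability margin that any configuration can reach, up to a vanishing mean violation.

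## 1 INTRODUCTION

Hebb's rule writes $K$ patterns into the couplings of $N$ binary neurons, and recall is a descent of the resulting energy (Hopfield, 1982). The descent stops at the first configuration that no single flip improves. The number of such configurations is therefore a basic property of the memory. Gardner (1986) evaluated its average over the patterns by a saddle-point calculation and found exponential growth in $N$ at every positive load. The average of an exponentially large quantity can be dominated by rare samples, so this does not say how many spurious states a given network has.

The question has acquired a second meaning. Anonymous (2027) observe that, for $K=O(1)$, the majority vote of $L$ patterns keeps a macroscopic overlap with each of them. The hidden layer of the dual RBM (Barra et al., 2012) then reads this spurious state as a set of $L$ labels. To know how far that reading extends when $K$ grows like $N$, one must count all the stable states and then those that carry a label. Comparing two averages is not enough: a lower bound on the typical count is needed.

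Earlier rigorous work comes from three directions. The first constructs spurious states, as mixtures of patterns (Newman, 1988; Komlós & Paturi, 1988; Gayrard, 2025) or for special orthogonal patterns (Bruck & Roychowdhury, 1990), without reaching Gardner's exponent. The second determines the equilibrium free energy (Camilli et al., 2026; Ali et al., 2026), which does not count metastable states. The third concerns the Sherrington-Kirkpatrick (SK) model, whose couplings are independent. There the expected number of local minima was computed by Tanaka & Edwards (1980) and Bray & Moore (1980), and rigorously by Addario-Berry et al. (2019). Dandi et al. (2023) and Minzer et al. (2024) located the maximal stability for independent couplings by second moments, with a numerical or computer-assisted check of the variational problem. To our knowledge, the typical count for the Hopfield model was not known at any positive load.

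We make three contributions. **(i)** We prove that Gardner's exponent is typical for $\pm1$ patterns at every load, and obtain the corresponding exponent for the dual machine (Theorem 1). **(ii)** We isolate the inequality that makes this possible (Lemma 1). **(iii)** We show that labels are exponentially rare, that faint labels are arbitrary, and that the stability margin has a sharp threshold (Theorems 2 and 3). All proofs are in Appendix A.

## 2 THE STATES, THE MACHINE AND THE COUNT

Let $\Xi$ be an $N\times K$ matrix of independent Rademacher entries, whose columns $\xi^\mu$ are the patterns. Throughout, $K/N\to\alpha\in(0,\infty)$. A configuration $\sigma\in\{-1,1\}^N$ has overlaps, fields and energy
$$m(\sigma)=\tfrac1N\Xi^\top\sigma,\qquad h(\sigma)=\Xi\,m(\sigma),\qquad \mathcal H(\sigma)=-\tfrac N2|m(\sigma)|^2 .$$
Here $|\cdot|$ is the Euclidean norm and $|\cdot|_\infty$ will be the maximum norm. Flipping neuron $i$ changes the energy by $2(\sigma_ih_i-K/N)$.

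**The machine.** At zero temperature, the dual RBM maps $\sigma$ to the hidden vector $\sqrt N\,m(\sigma)$ and then back to $\operatorname{sign}h(\sigma)$. Its fixed points and the local minima of $\mathcal H$ differ only by a threshold.

**Definition 1.** For $k\ge0$ and $\delta>0$, let
$$\mathcal S_k=\{\sigma:\ \sigma_ih_i(\sigma)\ge k\ \text{ for all } i\},\qquad \mathcal S_k^\delta=\Big\{\sigma:\ \tfrac1N\textstyle\sum_i\big(k-\sigma_ih_i(\sigma)\big)_+\le\delta\Big\}.$$

Thus $\mathcal S_{K/N}$ is the set of local minima of $\mathcal H$, and $\mathcal S_0$ is the set of fixed points of the machine. In both cases a tie leaves the neuron unchanged.

**The exponent.** Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Set
$$\Lambda(u)=\log\big(2\Phi(u)\big),\qquad R(x)=\tfrac12\Big(x-\alpha-\alpha\log\frac x\alpha\Big),\qquad a(x)=\frac{x-k}{\sqrt x},$$
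$$\Sigma(\alpha,k)=\sup_{x>0}\ \inf_{\lambda\in\mathbb R}\Big\{\frac{\lambda^2}2+\Lambda\big(a(x)-\lambda\big)-R(x)\Big\}.\tag{1}$$
The variable $x$ stands for $|m|^2$, and $R$ is its large-deviation cost. An event holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-e^{-cN}$ for some $c>0$ and all large $N$.

**Theorem 1.** *Let $\alpha>0$, and let $0\le k_N\le K/N$ with $k_N\to k$. Then $\Sigma(\alpha,k)>0$ and, for every $\varepsilon>0$, w.o.p.*
$$\Big|\frac1N\log|\mathcal S_{k_N}|-\Sigma(\alpha,k)\Big|\le\varepsilon .$$
*In particular, the Hopfield energy has $e^{N\Sigma(\alpha,\alpha)+o(N)}$ local minima, and the dual machine has $e^{N\Sigma(\alpha,0)+o(N)}$ fixed points.*

**Remark 1.** The formula for $\Sigma(\alpha,\alpha)$ is Gardner's (1986), in different variables. It behaves as $\frac\alpha2(\log\frac2{\pi\alpha}-1)$ for small $\alpha$ and tends to the SK value $0.1992\ldots$ for large $\alpha$. What is new is that it holds for a typical sample. The states counted are exactly stable, with no exceptional neuron.

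## 3 THE INEQUALITY THAT CLOSES THE SECOND MOMENT

Suppose $\sigma$ is known to be stable, and consider $\sigma'$ at overlap $q$ with it. This knowledge gives $\sigma'$ a site-dependent external field. It also shrinks the noise in the fields of $\sigma'$ by the factor $\sqrt{1-q^2}$, which favours stability. We must show that the entropy lost by fixing $q$ always pays for both effects. The next lemma does so for an arbitrary external field, so the actual field never has to be analysed.

Write $\Lambda_+=\max(\Lambda,0)$, and let $\mathsf H(p)$ be the binary entropy in nats.

**Lemma 1 (Gaussian inequality).** *For all real $t,u,b$,*
$$e^{t}\,\Phi(u+b)+e^{-t}\,\Phi(u-b)\le\exp\sqrt{t^2+\Lambda_+(u)^2}.\tag{2}$$
*Consequently, let $|q|<1$, $p=\frac{1+q}2$ and $s=\sqrt{1-q^2}$. Then for every real random variable $B$,*
$$\mathsf H(p)+p\log\mathbb E\,\Phi\Big(\frac us+B\Big)+(1-p)\log\mathbb E\,\Phi\Big(\frac us-B\Big)\le\Lambda_+(u).\tag{3}$$

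The right side of (3) does not depend on $q$. For $u\ge0$ it is the value of the left side at $q=0$, $B=0$. This is why the argument works at every load.

Two more steps connect the lemma to the model. Binary patterns have no rotation invariance, so we separate the overlaps from the rest of the disorder by flipping a few random entries of each pattern (Lemmas 4 and 5). The second moment then yields many nearly stable states with probability $e^{-o(N)}$. Concentration makes this probability overwhelming, an idea that goes back to Frieze (1990). Finally, an energy barrier turns nearly stable states into exactly stable ones (Lemma 6), in the spirit of Newman (1988).

## 4 WHAT THE STABLE STATES ARE WORTH AS LABELS

Hidden unit $\mu$ is active on the scale $\sqrt N$ used by Anonymous (2027) exactly when $m_\mu$ is of order one.

**Theorem 2.** *Let $\alpha>0$, and let $k_N$ be as in Theorem 1.*

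*(i) For every $\varepsilon>0$ there is $c>0$ such that, w.o.p., at most a fraction $e^{-cN}$ of the states in $\mathcal S_{k_N}$ have $|m|_\infty\ge\varepsilon$.*

*(ii) There are $m_0,c>0$, depending only on $\alpha$, such that for every fixed $L$ and $\varepsilon>0$ the following holds w.o.p. For every $m^\star\in\mathbb R^K$ with at most $L$ non-zero entries and $\sum_\mu|m^\star_\mu|\le m_0$, at least $e^{cN}$ local minima of $\mathcal H$ satisfy $|m-m^\star|_\infty\le\varepsilon$.*

Part (ii) requires neither odd $L$ nor equal amplitudes, and it holds above the retrieval capacity. At extensive load, stability therefore places no restriction on a faint read-out. Neither part conflicts with Anonymous (2027), whose setting is $K=O(1)$.

One might hope to select the labelled states by demanding a larger margin. This fails all the way up to the largest attainable margin.

**Theorem 3.** *There is $k^\star(\alpha)\in(\alpha,\infty)$ such that $\Sigma(\alpha,k)$ is positive for $0\le k<k^\star$ and negative for $k>k^\star$.*

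*(i) Let $k<k^\star$ and $\varepsilon>0$. For all small $\delta>0$, w.o.p. $\big|N^{-1}\log|\mathcal S_k^\delta|-\Sigma(\alpha,k)\big|\le\varepsilon$, and all but an exponentially small fraction of $\mathcal S^\delta_k$ has $|m|_\infty<\varepsilon$.*

*(ii) Let $k>k^\star$. For some $\delta>0$, w.o.p. $\mathcal S_k^\delta$ is empty.*

## 5 CONCLUSION

The number of spurious states of a typical Hopfield network is given by Gardner's formula at every positive load. Almost none of these states carries a label, while every faint label is carried by exponentially many of them.

Several questions remain open. For a prescribed non-zero overlap we have bounds on the exponent, but not its value. For $\alpha<k<k^\star$ we allow a vanishing mean violation, and one would like to remove it, as Minzer et al. (2024) do for independent couplings. Finally, the method should be tested on class-average weights and on couplings modified by unlearning.

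## REPRODUCIBILITY STATEMENT

No step of the proofs uses numerical computation. Beyond standard limit theorems, we use the Hoeffding, McDiarmid and Paley-Zygmund inequalities, the Sauer-Shelah lemma, and the norm bound stated in (4).

## A PROOFS

This appendix collects the auxiliary results, derives three moment estimates and assembles the theorems.

On $\mathbb R^N$ we use the normalised norms $\|y\|_p^p=N^{-1}\sum_i|y_i|^p$. By the standard bound for matrices with independent subgaussian entries (Vershynin, 2018, Theorem 4.4.5), there is $C_0=C_0(\alpha)$ such that, for large $N$,
$$\Omega=\{\|\Xi\|_{\rm op}\le C_0\sqrt N\}\quad\text{satisfies}\quad\mathbb P(\Omega^c)\le4^{-N}.\tag{4}$$
On $\Omega$ we have $\|\Xi v\|_2\le C_0|v|$ and $|m(\sigma)|\le C_0$. We call an overlap vector *flat* if $|m|_\infty\le N^{-1/4}$.

### A.1 Auxiliary results

*Proof of Lemma 1.* Let $M=\Lambda'=\varphi/\Phi$. The function
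$$1/M(u)=\int_0^\infty e^{uz-z^2/2}\,dz$$
is log-convex, so $M(u+b)M(u-b)\le M(u)^2$. Fix $p\in(0,1)$, put $q=2p-1$ and $s=2\sqrt{p(1-p)}$, and define
$$f(u)=\mathsf H(p)+\max_b\big[p\log\Phi(u+b)+(1-p)\log\Phi(u-b)\big].$$
For $u\le0$ we have $\Phi(u+b)+\Phi(u-b)\le1$, so $f(u)\le0$ by Gibbs' inequality. Choosing $\Phi(b)=p$ gives $f(0)=0$.

The bracket has negative second derivative in $b$ and tends to $-\infty$ at both ends. Its maximiser is therefore smooth in $u$, and it satisfies $pM(u+b)=(1-p)M(u-b)$. Hence
$$f'(u)=pM(u+b)+(1-p)M(u-b)=s\sqrt{M(u+b)M(u-b)}\le sM(u).$$
Integrating gives $f\le s\Lambda_+$.

For $P_\pm>0$,
$$\log(e^tP_++e^{-t}P_-)=\max_p\big[tq+\mathsf H(p)+p\log P_++(1-p)\log P_-\big].\tag{5}$$
With $P_\pm=\Phi(u\pm b)$, the right side is at most $\sup_q[tq+s\Lambda_+(u)]=\sqrt{t^2+\Lambda_+(u)^2}$. This proves (2).

Now apply (2) at $u/s$ and average over $B$. By (5), the left side of (3) is at most
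$$\inf_t\Big[\sqrt{t^2+\Lambda_+(u/s)^2}-tq\Big]=s\,\Lambda_+(u/s).$$
This is at most $\Lambda_+(u)$, because $\Lambda$ is concave and $\Lambda(0)=0$. □

Lemma 1 produces $\Lambda_+$ where (1) has $\Lambda$. We next show that the difference is harmless.

Let $\Psi(a)=\inf_\lambda[\lambda^2/2+\Lambda(a-\lambda)]$, so that $\Psi\le\log2$. For $a\le0$ we have $\Psi(a)=-\infty$. The quantity $u+M(u)$ is the mean of an $\mathcal N(u,1)$ variable conditioned to be positive, so it increases from $0$ to $\infty$. For $a>0$ the infimum is therefore attained at $\lambda=M(u)$, where $u+M(u)=a$, and $\Psi'(a)=\lambda>0$.

Define $x_0>k$ by $a(x_0)=M(0)$. Let $\lambda(x)$ be the minimiser above for $x\ge x_0$, and let $\lambda(x)=a(x)_+$ for $x\le x_0$. Put $u(x)=a(x)-\lambda(x)$. For $0\le\varepsilon<1$ set
$$S_\varepsilon(x)=\tfrac12\lambda(x)^2+\sqrt{1-\varepsilon^2}\,\Lambda_+(u(x))-R(x).$$
These functions are continuous and tend to $-\infty$ at $0$ and at $\infty$.

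**Lemma 2 (Variational problem).** *Write $\Sigma=\Sigma(\alpha,k)$.*

*(a) If $\Sigma>0$, then $\max S_0=\Sigma$, every maximiser exceeds $x_0$, and $\max S_\varepsilon<\Sigma$ for $\varepsilon>0$.*

*(b) $\Sigma$ is lower semicontinuous in $k$, and it changes sign at a single point $k^\star\in(\alpha,\infty)$.*

*(c) If $\Sigma<0$, then $S_0(x)<0$ for all $x\ne\alpha$.*

*Proof.* We have $S_0\ge\Psi(a)-R$, with equality on $[x_0,\infty)$. On $(0,k]$ we have $S_0=-R\le0$. On $(k,x_0]$ we have $S_0=a^2/2-R$, and so
$$S_0'(x)=\frac{\alpha x-k^2}{2x^2}.\tag{6}$$
The function $S_0$ is differentiable at $x_0$, since the derivative of $S_0+R$ with respect to $a$ is $\lambda$ on both sides. By (6), no critical point in $(k,x_0]$ is a maximum. A positive maximum of $S_0$ is therefore attained only beyond $x_0$, and it equals $\Sigma$. There $u(x)>0$, so $S_\varepsilon<\Sigma$ everywhere when $\varepsilon>0$. This proves (a).

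If $k<\alpha$, then $S_0(\alpha)>0$. If $k=\alpha$, then $S_0(\alpha)=0$ and $S_0$ increases just to the right of $\alpha$, by (6). In both cases $S_0$ has a positive maximum, so $\Sigma>0$. For fixed $x$, the quantity $\Psi(a(x))$ is continuous and strictly decreasing in $k\in[0,x)$. The supremum in (1) is attained, by upper semicontinuity and the growth of $R$. Hence $\Sigma$ is lower semicontinuous and strictly decreasing in $k$. Also $\Sigma\le\log2-R(k)$ for $k\ge\alpha$. This proves (b).

In (c) we have $k>\alpha$. By (6), on $[k,x_0]$ the function $S_0$ is at most the larger of its endpoint values. These are $-R(k)<0$ and $S_0(x_0)\le\Sigma<0$. The other two ranges are immediate. □

**Lemma 3 (Overlaps).** *Let $j\in\{1,2\}$, and let $\tau^1,\dots,\tau^j$ be orthonormal for $\|\cdot\|_2$, with entries bounded uniformly in $N$. Let $\Gamma_N$ be the Gram matrix of the vectors $\Xi^\top\tau^l/N$. For every deterministic sequence $\Gamma'_N\to\Gamma$,*
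$$\limsup\tfrac1N\log\mathbb P(\Gamma_N=\Gamma'_N)\le-\tfrac12\big(\operatorname{tr}\Gamma-j\alpha-\alpha\log\det(\Gamma/\alpha)\big).$$
*The right side is $-\infty$ if $\Gamma$ is singular. Conversely, for $x>0$ there is $\eta_N\to0$ such that, for each $\sigma$, with probability at least $e^{-NR(x)-o(N)}$ the vector $m(\sigma)$ is flat and $\big||m|^2-x\big|\le\eta_N$.*

*Proof.* The vectors $y_\mu=(\xi^\mu\cdot\tau^l/\sqrt N)_{l\le j}$ are i.i.d., and $N\Gamma_N=\sum_\mu y_\mu y_\mu^\top$. They are asymptotically standard normal and satisfy $\mathbb Ee^{z\cdot y}\le e^{|z|^2/2}$. Averaging over a Gaussian $z$ gives
$$\mathbb Ee^{\theta|y|^2/2}\le(1-\theta)^{-j/2},\qquad0\le\theta<1.\tag{7}$$
By uniform integrability, $\mathbb Ee^{y^\top Ty/2}\to\det(I-T)^{-1/2}$ for every symmetric $T\prec I$. The upper bound is Chernoff's inequality with $T=I-\alpha\Gamma^{-1}$. If $\Gamma$ is singular, take for $T$ a large negative multiple of the projection on its kernel.

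For the converse, tilt each $y_\mu$ by $e^{(1-\alpha/x)y^2/2}\mathbf 1\{|y|\le N^{1/4}\}$. The normalising constant tends to $\sqrt{x/\alpha}$. The tilted second moment tends to $x/\alpha$, and the fourth moment stays bounded. Apply Chebyshev's inequality and undo the tilt. □

The next two lemmas replace the Gaussian conditioning that binary patterns lack. Let $Y$ be an $n\times K$ sign matrix, $n\le N$, with vector of column means $r$. Let $r'$ be another attainable vector of means, and put $d=r'-r$. *Flipping $Y$ to $r'$* means reversing, independently in each column $\mu$, a uniformly chosen set of $n|d_\mu|/2$ entries of sign $-\operatorname{sign}d_\mu$. By permutation symmetry, this maps the uniform law on matrices with means $r$ to the uniform law on matrices with means $r'$.

**Lemma 4 (Flipping).** *Suppose $\|Y\|_{\rm op}\le C_0\sqrt N$ and $\min(|r|_\infty,|r'|_\infty)\le\frac12$. For every $v\in\mathbb R^K$, the flipped matrix $Y'$ satisfies*
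$$\tfrac1N\,\mathbb E\big|Y'v-Yv-(d\cdot v)\mathbf 1\big|^2\le4C_0^2|v|_\infty^2|d|^2+2|v|_\infty|v|\,|d|.$$

*Proof.* An eligible entry of column $\mu$ is reversed with probability
$$\rho_\mu=\frac{|d_\mu|}{1-r_\mu\operatorname{sign}d_\mu}\le2|d_\mu|.$$
Therefore $\mathbb E(Y'-Y)_{i\mu}=d_\mu-\rho_\mu(Y_{i\mu}-r_\mu)$. The mean of the error vector is thus minus the centred version of $Y(\rho_\mu v_\mu)_\mu$, which gives the first term. The columns change independently, and the change in column $\mu$ has squared length $2n|d_\mu|$. The total variance is at most $2n\sum_\mu v_\mu^2|d_\mu|$, which gives the second term. □

**Lemma 5 (Decoupling).** *Partition the sites into one or two blocks, each of size at least $cN$. Let $P$ be the orthogonal projection on vectors that are constant on blocks. A Rademacher matrix $Y$ can be coupled with a Rademacher matrix $Y'$, independent of $PY$, so that*
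$$\mathbb E\big[\|Yv-PYv-Y'v\|_2^2\ \big|\ Y\big]=o(1).$$
*This is uniform over $Y\in\Omega$ such that the entries of $PY$ lie in $[-\frac12,\frac12]$, and over $v$ with $|v|=O(1)$ and $|v|_\infty=O(N^{-1/4})$.*

*Proof.* Flip each block of $Y$ to the means $r'$ of the same block of an independent Rademacher matrix. Given $PY$, the result $Y'$ is Rademacher. In a block of size $n$ we have $|r|=O(1)$, $\mathbb E|r'|^2=K/n$ and $\mathbb E(r'\cdot v)^2=|v|^2/n$. Apply Lemma 4. □

Applying $P$ to the error vector shows that $\|PY'v\|_2$ is at most $\|Yv-PYv-Y'v\|_2$. When bounding the probability of an event made of such matrices $Y$, we may therefore assume that both norms are $o(1)$, for one or two vectors $v$ determined by $Y$. By Markov's inequality this costs at most a factor $2$.

**Lemma 6 (Repair).** *Let $0\le k_N\le K/N$, $k_N\to k$ and $\gamma>0$. For every small $\eta>0$, w.o.p. each $\sigma^0\in\mathcal S_{k+\gamma}^{\gamma\eta/4}$ is within Hamming distance $\eta N$ of $\mathcal S_{k_N}$.*

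*Proof.* Let $J=(\Xi\Xi^\top-KI)/N$, which has zero diagonal, and let $n=\lfloor\eta N\rfloor$. If $w\in\{0,\pm1\}^N$ has $n$ non-zero entries, then
$$w^\top Jw=\frac nN\sum_\mu(y_\mu^2-1),\qquad y_\mu=\frac{\xi^\mu\cdot w}{\sqrt n}.$$
These $y_\mu$ obey (7), so $\mathbb P(w^\top Jw>\gamma n/2)\le e^{-cN}$ with $c$ independent of $\eta$. There are at most $e^{N(\mathsf H(\eta)+\eta\log2)}$ such vectors. For small $\eta$, w.o.p. all of them satisfy $w^\top Jw\le\gamma n/2$.

Put $\kappa=K/N-k_N\ge0$ and $W(\sigma)=\frac12\sigma^\top J\sigma+\kappa\,\sigma^0\cdot\sigma$. Suppose $\sigma=\sigma^0-2w$ differs from $\sigma^0$ on a set $I$ of exactly $n$ sites. Then
$$W(\sigma)-W(\sigma^0)=-2\sum_{i\in I}\big(\sigma_i^0h_i(\sigma^0)-k_N\big)+2w^\top Jw\le-2\gamma n+\tfrac12\gamma\eta N+\gamma n+o(N)<0.$$
So a maximiser $\sigma$ of $W$ on the Hamming ball of radius $n$ around $\sigma^0$ is interior, and no single flip increases $W$. This says $\sigma_i(J\sigma)_i+\kappa\sigma_i\sigma^0_i\ge0$ for every $i$. Hence $\sigma_ih_i(\sigma)\ge K/N-\kappa=k_N$. □

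### A.2 The three moment estimates

We use the cutoff $F_\beta(y)=e^{-\beta(k-y)_+}$. It is bounded and Lipschitz, and it decreases to $\mathbf 1\{y\ge k\}$ as $\beta\to\infty$.

We also use the following form of the central limit theorem. Take a Rademacher row against one or two vectors whose maximum norms vanish and whose Gram matrix converges. The resulting sums converge to a Gaussian vector, and all their exponential moments stay bounded. So the expectation of an exponential times a bounded Lipschitz function converges, uniformly over translates of that function.

The first estimate covers all states, including those with large overlaps.

**Proposition 1 (First moment, from above).** *For $k\ge0$ and $0\le\varepsilon<1$,*
$$\lim_{\delta\downarrow0}\limsup_N\tfrac1N\log\mathbb E\Big[\mathbf 1_\Omega\,\#\{\sigma\in\mathcal S_k^\delta:|m|_\infty\ge\varepsilon\}\Big]\le\max S_\varepsilon .$$
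*If $\Sigma(\alpha,k)<0$, the left side is negative.*

*Proof.* By a diagonal argument, the left side is a limit along some sequence $N\to\infty$, $\delta_N\to0$.

*Step 1: large overlaps act as an external field.* Classify $\sigma$ by three data: the set $\mathcal C=\{\mu:|m_\mu|>N^{-1/4}\}$, the values $(m_\mu)_{\mu\in\mathcal C}$, and $x_N=\sum_{\mu\notin\mathcal C}m_\mu^2$. On $\Omega$ we have $|\mathcal C|\le C_0^2\sqrt N$, so there are $e^{o(N)}$ classes. Keep the class of largest expected size, and pass to a subsequence with $x_N\to x$. If $x=0$, Lemma 3 gives the exponent $-\infty$. Assume $x>0$.

Condition on the patterns in $\mathcal C$. Set $b=\sum_{\mu\in\mathcal C}m_\mu\xi^\mu$, using the values prescribed by the class. This vector does not depend on $\sigma$. We may assume $\|b\|_2\le C_0^2$, since otherwise $\Omega$ fails.

If $\varepsilon>0$, pick $\nu\in\mathcal C$ with $|m_\nu|\ge\varepsilon$ and put $\zeta=\operatorname{sign}(m_\nu)\xi^\nu$. Every member of the class then satisfies $e^{t(\sigma\cdot\zeta-\varepsilon N)}\ge1$ for $t\ge0$. If $\varepsilon=0$, take $t=0$.

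*Step 2: one configuration.* Fix $\sigma$. Let $Y$ consist of the columns of $\operatorname{diag}(\sigma)\Xi$ outside $\mathcal C$, and let $m$ now denote its column means. Then $\sigma_ih_i=\sigma_ib_i+(Ym)_i$. Apply Lemma 5 with one block, so that $PYm=x_N\mathbf 1$, and put $g=Y'm/\sqrt x$. Up to a factor $2$ in probability, membership in the class implies
$$\sum_i\big(k-x-\sigma_ib_i-\sqrt x\,g_i\big)_+=o(N),\qquad\sum_ig_i=o(N).$$
The indicator of these conditions is at most
$$e^{o(N)}\prod_ie^{-\lambda g_i}F_\beta(x+\sigma_ib_i+\sqrt x\,g_i),\qquad \lambda=\lambda(x).$$
Given a flat $m$ with $|m|^2=x_N$, the $g_i$ are i.i.d. and asymptotically standard normal. By Lemma 3, the probability that $\sigma$ belongs to the class is at most
$$e^{-NR(x)+o(N)}\prod_ie^{\lambda^2/2}\Big[\Phi\Big(u(x)+\frac{\sigma_ib_i}{\sqrt x}\Big)+O(\beta^{-1})+o(1)\Big].\tag{8}$$
The errors are uniform in $\sigma$ and $b$.

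*Step 3: summing.* Multiply (8) by $e^{t(\sigma\cdot\zeta-\varepsilon N)}$ and sum over all $\sigma$. The sum factorises over the sites, and (2) bounds each factor. Letting $N\to\infty$ and then $\beta\to\infty$, the exponent is at most
$$\tfrac12\lambda^2-R(x)+\sqrt{t^2+\Lambda_+(u(x))^2}-t\varepsilon .$$
Its infimum over $t\ge0$ is $S_\varepsilon(x)$.

Suppose finally that $\Sigma<0$. By Lemma 2(c), the exponent is negative unless $x=\alpha$. In that case $\lambda=0$, $R(x)=0$ and $u(x)<0$. Take $t=0$. Every factor $\Phi(u+b_i/\sqrt x)+\Phi(u-b_i/\sqrt x)$ is at most $1$. It is bounded away from $1$ at the sites with $|b_i|\le2C_0^2$, which are more than half of all sites. The exponent is again negative. □

**Proposition 2 (First moment, from below).** *Suppose $\Sigma=\Sigma(\alpha,k)>0$. There is $\delta_N\to0$ such that*
$$Z=\mathbf 1_\Omega\,\#\{\sigma\in\mathcal S_k^{\delta_N}:\ m(\sigma)\text{ is flat}\}$$
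*satisfies $\mathbb EZ\ge e^{N\Sigma-o(N)}$.*

*Proof.* Let $x>x_0$ maximise $S_0$, and write $a,\lambda,u$ for the values at $x$. Then $u>0$ and $\lambda=M(u)$. By symmetry it suffices to consider $\sigma=\mathbf 1$. Condition on a flat value of $m$ with $|m|^2=x+o(1)$. By Lemma 3, such values have total probability at least $e^{-NR(x)-o(N)}$.

Generate $\Xi$ from its conditional law by drawing a Rademacher matrix $Y$ and flipping it to the means $m$. Put $g=Ym/\sqrt x$, and tilt each $g_i$ by $e^{-\lambda g}\mathbf 1\{g\ge-a\}$. The normalising constant tends to $e^{\lambda^2/2}\Phi(u)$. The tilted mean tends to $M(u)-\lambda=0$, and the tilted variance stays bounded. Hence, uniformly in $m$,
$$\mathbb P\Big(\min_ig_i\ge-a,\ \sum_ig_i=o(N)\Big)\ge e^{N(\lambda^2/2+\log\Phi(u))-o(N)}.$$
The right side is at least $2^{-N}e^{-o(N)}$, so by (4) we may also require $Y\in\Omega$.

On this event the column means $r$ of $Y$ satisfy $|r|\le C_0$ and $r\cdot m=o(1)$. By Lemma 4, with conditional probability at least $\frac12$,
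$$\|\Xi m-\sqrt x\,g-x\mathbf 1\|_2=o(1).$$
Since $\sqrt x\,g_i+x\ge k$ for all $i$, this gives $\mathbf 1\in\mathcal S_k^{\delta_N}$ for a suitable $\delta_N\to0$. Multiplying the probability by $2^N$ gives the exponent $S_0(x)=\Sigma$. Removing $\Omega^c$ lowers the expected count by at most $2^{-N}$. □

**Proposition 3 (Second moment).** *In the setting of Proposition 2, $\mathbb EZ^2\le e^{2N\Sigma+o(N)}$.*

*Proof. Step 1: classes of pairs.* Classify the pairs $(\sigma,\sigma')$ by their overlap $q_N$ and by the Gram matrix of $m(\sigma),m(\sigma')$. There are polynomially many classes. Keep the one with the largest contribution. Pass to a subsequence that realises the upper limit of the exponent and along which the parameters of the class converge, with $q_N\to q$.

If $|q|=1$, each $\sigma$ has $e^{o(N)}$ partners. The contribution is then at most $e^{o(N)}\mathbb EZ\le e^{N\Sigma+o(N)}$, by Proposition 1 and Lemma 2(a). Assume $|q|<1$, and let $p,s$ be as in Lemma 1.

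By symmetry take $\sigma=\mathbf 1$. Put
$$\tau=\frac{\sigma'-q_N\mathbf 1}{\sqrt{1-q_N^2}},\qquad m=m(\mathbf 1),\qquad m^\perp=\tfrac1N\Xi^\top\tau .$$
The vectors $\mathbf 1,\tau$ are orthonormal, and $|m^\perp|_\infty=O(N^{-1/4})$. By Lemma 3 we may assume that the limiting Gram matrix of $m,m^\perp$ is non-singular. Write it as
$$\begin{pmatrix}x&\chi x\\ \chi x&\chi^2x+x'\end{pmatrix},\qquad x,x'>0 .$$
Its cost in Lemma 3 is
$$R(x)+R(x')+\tfrac12\chi^2x.\tag{9}$$
Let $w=m^\perp-\chi m$. Then $m\cdot w\to0$, $|w|^2\to x'$ and $m(\sigma')=(q+s\chi)m+sw+o(1)$.

*Step 2: decoupling.* Apply Lemma 5 to $Y=\Xi$, with the blocks $\{\sigma'_i=\pm1\}$ and the vectors $m,w$. Here
$$P\Xi v=(m\cdot v)\mathbf 1+(m^\perp\cdot v)\tau .$$
Put $g=Y'm/\sqrt x$ and $g'=Y'w/\sqrt{x'}$. Up to a factor $2$ in probability, the block sums of $g$ and $g'$ are $o(N)$, and $h(\sigma),h(\sigma')$ are within $o(1)$ in $\|\cdot\|_2$ of
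$$H=x\mathbf 1+\chi x\,\tau+\sqrt x\,g,\qquad H'=(q+s\chi)H+s\big(x'\tau+\sqrt{x'}\,g'\big).$$
Let $\lambda,u$ be the values at $x$, and $\lambda',u'$ those at $x'$. On this event, the indicator that both states lie in $\mathcal S_k^{\delta_N}$ is at most
$$e^{o(N)}\prod_i e^{-(\lambda+\chi\sqrt x\,\tau_i)g_i-\lambda'\tau_ig'_i}\,F_\beta(H_i)\,F_\beta(\sigma'_iH'_i).\tag{10}$$
Given $m$ and $m^\perp$, the pairs $(g_i,g_i')$ are i.i.d. and converge to a pair of independent standard normal variables.

*Step 3: one site.* Take the expectation of the $i$-th factor in (10), and let $N\to\infty$ and then $\beta\to\infty$. The exponential contributes
$$\exp\big\{\tfrac12(\lambda+\chi\sqrt x\,\tau_i)^2+\tfrac12\lambda'^2\tau_i^2\big\}\tag{11}$$
and shifts the two Gaussian means. After the shift, with $G,G'$ independent standard normal variables,
$$H_i=x-\lambda\sqrt x+\sqrt x\,G .$$
This law is the same in both blocks, and $\mathbb P(H_i\ge k)=\Phi(u)$. Using $s\tau_i=\sigma'_i-q$ in the limit,
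$$\sigma_i'H_i'-k=s\sqrt{x'}\Big(\frac{u'}s+\sigma'_i(B+G')\Big),\qquad B=\frac{(q+s\chi)H_i-q\,(x'-\lambda'\sqrt{x'})}{s\sqrt{x'}} .$$
The variable $B$ is the same function of $G$ in both blocks. In the block $\sigma'_i=\pm1$, the two constraints therefore hold with probability $\Phi(u)P_\pm$, where
$$P_\pm=\mathbb E\big[\Phi(u'/s\pm B)\ \big|\ G\ge-u\big].$$

*Step 4: collecting the terms.* There are $e^{N(\log2+\mathsf H(p))+o(N)}$ pairs at overlap $q_N$. The exponent in (11) averages over the sites to $\frac12(\lambda^2+\chi^2x+\lambda'^2)$. Its middle term cancels the last term of (9). The total exponent is therefore at most
$$\Big[\tfrac12\lambda^2+\Lambda(u)-R(x)\Big]+\Big[\tfrac12\lambda'^2-R(x')+\mathsf H(p)+p\log P_++(1-p)\log P_-\Big].$$
By (3), this is at most $S_0(x)+S_0(x')$. By Lemma 2(a), it is at most $2\Sigma$. □

### A.3 Proofs of the theorems

*Proof of Theorem 3.* Lemma 2(b) provides $k^\star$. Part (ii) follows from Proposition 1, Markov's inequality and (4).

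Let $k<k^\star$. The same three facts and Lemma 2(a) give the upper bound in (i). They also show that, for small $\delta$, w.o.p. at most $e^{N(\Sigma-c)}$ states of $\mathcal S_k^\delta$ have $|m|_\infty\ge\varepsilon$. Here $c>0$ does not depend on $\delta$. It remains to prove that, for all $\delta,\varepsilon'>0$,
$$|\mathcal S_k^\delta|\ge e^{N(\Sigma-\varepsilon')}\quad\text{w.o.p.}\tag{12}$$

By Propositions 2 and 3 and the Paley-Zygmund inequality, the set $\mathcal A=\{Z\ge\frac12\mathbb EZ\}\subset\Omega$ has probability $e^{-o(N)}$. Let $D$ be the least number of rows of $\Xi$ that must be changed to reach $\mathcal A$. McDiarmid's inequality gives
$$\mathbb P(|D-\mathbb ED|\ge t)\le2e^{-2t^2/N}.$$
Since $D=0$ on $\mathcal A$, it follows that $\mathbb ED=o(N)$. Hence $D\le\eta N$ w.o.p., for every $\eta>0$.

Suppose $\Xi\in\Omega$ and $\Xi^\circ\in\mathcal A$ differ in at most $\eta N$ rows. For every $\sigma$ we have $|m-m^\circ|\le2C_0\sqrt\eta$. The vector $(\Xi-\Xi^\circ)m^\circ$ is supported on those rows, so Cauchy-Schwarz gives
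$$\|h-h^\circ\|_1\le\|\Xi(m-m^\circ)\|_2+\sqrt\eta\,\|(\Xi-\Xi^\circ)m^\circ\|_2\le4C_0^2\sqrt\eta .$$
For small $\eta$ and large $N$, every state counted by $Z(\Xi^\circ)$ therefore lies in $\mathcal S_k^\delta(\Xi)$. This proves (12). □

*Proof of Theorem 1 and of Theorem 2(i).* Here $k\le\alpha<k^\star$, so $\Sigma(\alpha,k)>0$. For every $\delta>0$ and large $N$ we have $\mathcal S_{k_N}\subset\mathcal S_k^\delta$. This gives the upper bound on $|\mathcal S_{k_N}|$. It also gives the bound $e^{N(\Sigma-c)}$ on the number of its states with $|m|_\infty\ge\varepsilon$.

For the lower bound take $\gamma>0$ with $k+\gamma<k^\star$. Apply (12) at $k+\gamma$ with $\delta=\gamma\eta/4$, and then Lemma 6. A Hamming ball of radius $\eta N$ has at most $e^{N\mathsf H(\eta)}$ points. So w.o.p.
$$\tfrac1N\log|\mathcal S_{k_N}|\ge\Sigma(\alpha,k+\gamma)-\varepsilon'-\mathsf H(\eta).$$
By lower semicontinuity, the right side is arbitrarily close to $\Sigma(\alpha,k)$ when $\gamma,\eta,\varepsilon'$ are small. Both statements follow. □

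*Proof of Theorem 2(ii).* Fix $\gamma>0$ with $\Sigma'=\Sigma(\alpha,\alpha+2\gamma)>0$. Fix $\theta\in(0,\frac14)$ with $\mathsf H(2\theta)<\Sigma'/2$, and put $m_0=\min(\theta,\gamma/2)$. We may assume $L\varepsilon\le\gamma$. Choose $\eta\le\varepsilon/4$ small enough for Lemma 6, and such that $\mathsf H(\eta)\le\frac\theta2\log2$.

Let $A$ be the support of $m^\star$, and delete the patterns in $A$. Apply Theorem 3(i) to the reduced network, with a small $\delta\le\gamma\eta/4$. W.o.p. it has a family $\mathcal F\subset\mathcal S^\delta_{\alpha+2\gamma}$ of at least $e^{N\Sigma'/2}$ states whose overlaps are all below $\varepsilon/2$ in modulus.

The Sauer-Shelah lemma says that a family of more than $\sum_{j<d}\binom Nj$ sign vectors realises every sign pattern on some $d$ sites. So $\mathcal F$ realises every pattern on a union $T\cup T'$ of two disjoint sets of size $\lfloor\theta N\rfloor$. Choose disjoint sets $T_\nu\subset T$ of sizes $\lfloor|m_\nu^\star|N\rfloor$, for $\nu\in A$. All these choices depend only on the reduced network and on those sizes.

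For each sign pattern on $T'$, select by a fixed rule a state $\sigma\in\mathcal F$ that has this pattern, equals $\operatorname{sign}(m^\star_\nu)\xi^\nu$ on each $T_\nu$, and equals $+1$ on the rest of $T$. The entries of $\xi^\nu$ outside $T_\nu$ are independent of $\sigma$. By Hoeffding's inequality, w.o.p.
$$|m_\nu(\sigma)-m^\star_\nu|\le\varepsilon/2\qquad\text{for all }\nu\in A.$$
By Markov's inequality, w.o.p. this holds for at least half of the $2^{\lfloor\theta N\rfloor}$ selected states.

For such a state, restoring the patterns in $A$ changes every field by at most $m_0+L\varepsilon/2\le\gamma$. The state therefore lies in $\mathcal S^\delta_{\alpha+\gamma}$ for the full network. Lemma 6, with $k_N=K/N$, moves it to a local minimum and changes each overlap by at most $2\eta\le\varepsilon/2$. The number of distinct minima obtained is at least
$$2^{\lfloor\theta N\rfloor-1}e^{-N\mathsf H(\eta)}\ge2^{\theta N/3}.$$

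Up to a rounding error of $1/N$, the construction depends on $m^\star$ only through $A$, the signs and the sizes $|T_\nu|$. These take polynomially many values, so a union bound completes the proof. □
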